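# An Integral Test for Amplified Adaptive Gains in Fully Distributed Prescribed-Time Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian's prescribed-time Nash equilibrium (NE) seeking algorithm multiplies its integral adaptation laws by an amplifier $q$, which is exponential in the algorithm's own clock $s$. We determine how fast an amplifier must grow, and how fast it may grow. We consider connected undirected graphs and games that have an NE, a monotone globally Lipschitz pseudo-gradient, and strictly feasible private convex constraints. For positive, continuous, nondecreasing $q$, let $Q(s)=\int_0^sq$ and $I(s)=\int_0^sQ^{-1/3}$. Actions and estimates are always $O((1+I(s))^{3/2})$, and a bilinear game attains this order. Hence they are bounded in all these games if and only if $I(\infty)<\infty$. In that case they are asymptotic to a trajectory of centralized projected gradient play, and the averaged actions converge to an NE. The actions themselves converge in all strictly monotone games of the class if and only if $q\to\infty$. When $q'/q$ has a finite limit, the gains are bounded in all strongly monotone games of the class if and only if that limit is zero. Neither a constant nor an exponential amplifier meets all three requirements, whereas $(1+s)^p$ does exactly when $p>2$.

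## I. Introduction

In a noncooperative game on a network, players can estimate their opponents' actions by consensus while following their own gradients. Gadjov and Pavel [2] prove convergence of this scheme in strongly monotone games when the coupling is strong enough. De Persis and Grammatico [3] remove the need to know the threshold by using integral adaptive gains. Bianchi and Grammatico [4] extend that design to coupling constraints, and Ye and Hu [5] give related adaptive laws.

Prescribed-time versions are obtained by a change of clock, as in Feng and Hu [6]. Qian [1] combines the gains of [3] with the adaptive penalty of [7], and multiplies both adaptation laws by a function $q$ that grows exponentially in the new clock. We call $q$ the *amplifier*. Time-weighted adaptation has precedents in adaptive stabilization [8], [9]. In [1] it serves to make a Lyapunov function decay exponentially. That function weights the gains by $1/q$, so its decay does not by itself bound them.

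The global convergence proofs in [1], [3], [4], [6] use strong monotonicity. Merely monotone games have been treated with other dynamics, based on regularization [10], anchoring [11] or operator extrapolation [12]. For scheduled penalty gains, integrability conditions are known from the work of Attouch and Czarnecki [13]. Those gains tend to infinity in every problem. Adaptive gains differ from player to player, depend on the trajectory, and need not grow at all.

This raises a question about [1]: what does the amplifier achieve, and which amplifier should be used? We leave the rest of the algorithm unchanged. For games satisfying Assumption II.1 and nondecreasing amplifiers, we obtain the following answers.

1. In monotone games, the worst-case growth of the state has the exact order $(1+I(s))^{3/2}$. The test $I(\infty)<\infty$ is necessary and sufficient for boundedness in all these games, and also for asymptotic equivalence with centralized play.
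2. Convergence in all strictly monotone games holds exactly when $q\to\infty$. In particular, the unamplified law of [3], [4] can diverge in such a game.
3. In $\mu$-strongly monotone $N$-player games with $q'/q\to\kappa$, the gains are bounded if $\kappa<2\mu/N$ and can blow up if $\kappa>2\mu/N$. Without constraints, the worst-case growth exponent is then exactly $(\kappa-2\mu/N)/3$.

To our knowledge, these are the first necessary and sufficient conditions on the adaptation rate of this algorithm. They show that a polynomial amplifier removes the need for strong monotonicity, without regularization or global information, and keeps the gains bounded when strong monotonicity does hold. The counterexamples that prove necessity are unconstrained games.

Section II gives the setting, Section III proves the results, Section IV applies them to specific amplifiers, and Section V concludes.

*Notations:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, $\otimes$ is the Kronecker product, and $\mathbf 1\in\mathbb R^N$ is the all-ones vector. We write $a_+=\max\{a,0\}$, and $\operatorname{col}$ stacks vectors. $P_\Omega$ and $\mathrm N_\Omega$ are the projection onto and the normal cone of $\Omega$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem data and on the solution, but not on time.

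## II. Preliminaries and Problem Description

### A. Graph Theory

The $N\ge2$ players communicate over a connected undirected graph with Laplacian $\mathcal L$. Its smallest positive eigenvalue is $\lambda_2$.

### B. Prescribed-Time Stability

Given $T_p>0$, let

$$k(t)=\sec^2\frac{\pi t}{2T_p},\qquad s=\int_0^tk=\frac{2T_p}{\pi}\tan\frac{\pi t}{2T_p}.\tag{1}$$

Convergence at the prescribed time means convergence as $t\to T_p^-$, or equivalently as $s\to\infty$. Note that $1/s=O(T_p-t)$ in this limit. A dot denotes $d/dt$ and a prime denotes $d/ds$.

### C. Problem Description

Player $i$ minimizes $J_i(x_i,x_{-i})$ over $\Omega_i=\{x_i\in\mathbb R^{n_i}:g_i(x_i)\le0\}$. The cost $J_i$ is convex and continuously differentiable in $x_i$. Put $n=\sum_in_i$, $\Omega=\prod_i\Omega_i$ and $F(x)=\operatorname{col}(\nabla_iJ_i(x))$. We use the exact penalties $G_i=(g_i)_+$. Unconstrained games correspond to $g_i\equiv-1$.

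**Assumption II.1.** $F$ is monotone and $l$-Lipschitz on $\mathbb R^n$. Each $g_i:\mathbb R^{n_i}\to\mathbb R$ is convex and takes a negative value. An NE exists.

All games below satisfy this assumption. Fix an NE $x^*$. Since $x_i^*$ minimizes $\langle\nabla_iJ_i(x^*),\cdot\rangle$ on $\Omega_i$, Slater's condition provides a Lagrange multiplier for each player. If $\nu\ge0$ is the largest of them, then

$$\langle F(x^*),z-x^*\rangle\ge-\nu\sum_iG_i(z_i)\qquad(z\in\mathbb R^n).\tag{2}$$

Centralized projected gradient play, run at speed $1/N$, is

$$Nz'\in-F(z)-\mathrm N_\Omega(z).\tag{3}$$

The operator $F+\mathrm N_\Omega$ is maximal monotone and its zeros are the NEs, so the following classical results apply.

**Lemma II.1** ([14], [15]). For each $p\in\Omega$, (3) has a unique solution $z(s)=\Phi_sp$ on $[0,\infty)$ with $z(0)=p$. The maps $\Phi_s$ form a nonexpansive semigroup on $\Omega$ that fixes every NE. Almost everywhere, $N\|z'\|\le\|F(z)\|$. The average $s^{-1}\int_0^sz$ converges to an NE.

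## III. Main Results

### A. The Algorithm and Two Estimates

Player $i$ holds a vector $x^i\in\mathbb R^n$. Its $i$th block is the action $x_i$, and its other blocks are estimates. Let $X=\operatorname{col}(x^i)$, and let $\mathcal R$ be the selection matrix with $\mathcal RX=x=\operatorname{col}(x_i)$. Put

$$\mathbf F(X)=\operatorname{col}(\nabla_iJ_i(x^i)),\quad \mathbf L=\mathcal L\otimes\mathbf I_n,\quad\rho=\operatorname{col}(\rho^i)=\mathbf LX,\quad Z=\operatorname{diag}(\omega_i\mathbf I_n).$$

The algorithm of [1] is

$$\begin{aligned}\dot X&=-k\left[\mathcal R^\top\big(\mathbf F(X)+\operatorname{col}(\sigma_i\eta_i)\big)+\mathbf LZ\rho\right],\qquad\eta_i\in\partial G_i(x_i),\\ \dot\sigma_i&=k\,q\,G_i(x_i),\qquad\dot\omega_i=k\,q\,\gamma_i\|\rho^i\|^2,\end{aligned}\tag{4}$$

where $\gamma_i>0$ and $\sigma_i(0),\omega_i(0)\ge0$. We work in the clock $s$, in which the factor $k$ disappears. The right-hand side is upper semicontinuous with nonempty compact convex values. Hence absolutely continuous solutions exist and can be continued while they stay bounded [16]. Uniqueness is not needed.

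**Definition III.1.** An *amplifier* is a continuous nondecreasing function $q:[0,\infty)\to(0,\infty)$ of $s$. We set

$$Q(s)=\int_0^sq,\qquad I(s)=\int_0^sQ^{-1/3}.$$

The choice in [1] is $\dot q=kq$, that is, $q=q(0)e^s$. The consensus gains of [3], [4] correspond to $q\equiv1$. A statement about "all games" includes all connected graphs, all $\gamma_i>0$ and all solutions.

Write

$$a_i=\|\rho^i\|,\quad A=\sum_ia_i,\quad r=\|X-\mathbf 1\otimes x^*\|,\quad m(z)=\langle F(z)-F(x^*),z-x^*\rangle\ge0.$$

As in [2], let $\bar x=N^{-1}\sum_ix^i$ and $X^\perp=X-\mathbf 1\otimes\bar x$. Since $x-\bar x=\mathcal RX^\perp$, we have, with $\beta_1=(1+\sqrt N)/\lambda_2$,

$$\|x-\bar x\|\le\|X^\perp\|\le\frac{\|\rho\|}{\lambda_2}\le\frac A{\lambda_2},\qquad\|x-x^*\|\le r\le\sqrt N\|x-x^*\|+\beta_1A.\tag{5}$$

Along a solution, $G_i$ stands for $G_i(x_i)$.

**Lemma III.1.** Let $\beta=2l/\lambda_2$. For almost every $s$ and all $y\in\Omega$,

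$$\langle X-\mathbf 1\otimes y,X'\rangle\le-\langle F(x),x-y\rangle+\beta\|x-y\|A-\sum_i\omega_ia_i^2-\sum_i\sigma_iG_i,\tag{6}$$

$$\tfrac12(r^2)'\le-m(x)+\sum_i(\beta ra_i-\omega_ia_i^2)+\sum_i(\nu-\sigma_i)G_i.\tag{7}$$

Moreover, for $b\ge0$ and every $S$ in the interval of existence,

$$\int_0^S(b-\sigma_i)_+G_i\le\frac{b^2}{2q(0)}.\tag{8}$$

*Proof.* The left side of (6) equals

$$-\langle\mathbf F(X),x-y\rangle-\sum_i\sigma_i\langle\eta_i,x_i-y_i\rangle-\sum_i\omega_ia_i^2.$$

Convexity gives $\langle\eta_i,x_i-y_i\rangle\ge G_i$. A blockwise comparison gives $\|\mathbf F(X)-F(\bar x)\|\le l\|X^\perp\|$, so $\|\mathbf F(X)-F(x)\|\le\beta A$ by (5). This proves (6). Taking $y=x^*$ and using (2) gives (7). Finally, (8) follows from $G_i\le\sigma_i'/q(0)$. ∎

The next lemma is the main estimate. It treats each player separately and requires no lower bound on any gain.

**Lemma III.2.** For $b\ge0$, and for $u\le v$ and $S$ in the interval of existence,

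$$\int_u^v(ba_i-\omega_ia_i^2)_+\le b^{4/3}\left(\frac{3(v-u)^2}{2\gamma_iq(u)}\right)^{1/3},\tag{9}$$

$$\int_0^S(ba_i-\omega_ia_i^2)_+\le b^{4/3}\left(\frac{12}{\gamma_i}\right)^{1/3}I(S).\tag{10}$$

*Proof.* Let $\chi$ be the indicator of $\{s:\omega_ia_i\le b\}$, and put $B(s)=\int_u^sa_i\chi$. The left side of (9) is at most $bB(v)$. By Cauchy–Schwarz and the adaptation law,

$$B(s)^2\le(s-u)\int_u^sa_i^2\le\frac{(s-u)\,\omega_i(s)}{\gamma_iq(u)}.$$

Therefore

$$(B^3)'=3B^2a_i\chi\le\frac{3b(s-u)}{\gamma_iq(u)},$$

and integration gives (9).

On $[u/2,u]$ we have $Q\le uq(u)$, so $(u^2/q(u))^{1/3}\le2\int_{u/2}^uQ^{-1/3}$. Apply (9) on $[u,2u]$ with $u=2^{-j}S$, and sum over $j\ge1$ to obtain (10). ∎

### B. A Two-Player Family

For $\varepsilon\ge0$, let $\Lambda_\varepsilon$ be the unconstrained game, played over one edge of unit weight, with

$$J_1=x_1x_2+\varepsilon\log\cosh x_1,\qquad J_2=-x_1x_2+\varepsilon\log\cosh x_2.$$

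It satisfies Assumption II.1 and has the unique NE $0$. It is strictly monotone when $\varepsilon>0$.

Identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product. Put

$$x=x_1+\mathrm ix_2,\quad y=x^2_1+\mathrm ix^1_2,\quad e=x-y,\quad w=\omega_1+\omega_2,\quad\gamma=\gamma_1+\gamma_2.$$

Thus $y$ collects the two estimates, and $r^2=|x|^2+|y|^2$. With $d=\varepsilon(\tanh x_1+\mathrm i\tanh x_2)$, system (4) becomes

$$x'=\mathrm iy-we-d,\qquad y'=we,\qquad w'=\gamma q|e|^2.\tag{11}$$

The function $H=\langle x,y\rangle$ satisfies $H\le r^2/2$ and

$$H'=w|e|^2-\langle d,y\rangle.\tag{12}$$

We consider the following initial data, which form a set with nonempty interior:

$$w(0)\ge2,\qquad y(0)\ne0,\qquad|e(0)|\le|y(0)|/2.\tag{13}$$

**Lemma III.3.** Assume (13), and suppose that $y\ne0$ and $|d|\le|y|/4$ on $[0,S]$. Then $\frac12|y|^2\le H\le\frac32|y|^2$ on $[0,S]$, and

$$v-u\le4+20\int_u^v\frac{w^2|e|^2}{H}\qquad(0\le u\le v\le S).\tag{14}$$

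*Proof.* The ratio $\zeta=e/y$ satisfies

$$\zeta'=\mathrm i-w\zeta(2+\zeta)-d/y.$$

When $|\zeta|=1/2$, this gives $|\zeta|'\le5/4-3w/4<0$. Hence $|\zeta|\le1/2$ throughout, and the bounds on $H=|y|^2(1+\operatorname{Re}\zeta)$ follow. Also,

$$(\operatorname{Im}\zeta)'\ge\tfrac34-\tfrac52w|\zeta|\ge\tfrac14-\tfrac{25}8w^2|\zeta|^2.$$

Integrate over $[u,v]$, using $|\operatorname{Im}\zeta|\le1/2$ and $|\zeta|^2\le\frac32|e|^2/H$. ∎

### C. Monotone Games

**Theorem III.1 (growth law).** Let $q$ be any amplifier.

(a) Under Assumption II.1, every maximal solution exists for all $s\ge0$ and satisfies

$$r(s)^{2/3}\le r_0^{2/3}+c_0I(s),$$

where $r_0^2=r(0)^2+N\nu^2/q(0)$ and $c_0=2\beta^{4/3}\sum_i(12/\gamma_i)^{1/3}$.

(b) In the bilinear game $\Lambda_0$, every solution with (13) satisfies $r(s)^{2/3}\ge c\,(1+I(s))$ for all $s\ge0$.

*Proof.* (a) Let $R=\max_{[0,S]}r$. Integrate (7), using (8) with $b=\nu$ and (10) with $b=\beta R$. This gives

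$$R^2\le r_0^2+c_0R^{4/3}I(S).$$

If $R\le r_0$, the bound is immediate. Otherwise divide by $R^{4/3}$. Thus $X$ is bounded on bounded intervals. The adaptation laws then bound the gains on bounded intervals, so the solution is global.

(b) By (12), $H'=w|e|^2\ge0$, and $H(0)>0$ by (13). Hence $y$ never vanishes and Lemma III.3 applies.

Fix $S>0$ and put $w_j=2^jw(0)$. Let $0=s_0<\dots<s_\ell<S$ be the first hitting times of those levels $w_j$ that $w$ reaches before $S$. Set $s_{\ell+1}=S$, $\Delta_j=s_{j+1}-s_j$ and $h_j=H(s_j)^{1/3}$.

Since $w\le2w_j$ on $[s_j,s_{j+1}]$, (14) yields

$$\Delta_j\le4+120\,w_j\log\frac{h_{j+1}}{h_j}\le4+120\,w_j\frac{h_{j+1}-h_j}{h_j}.\tag{15}$$

For $1\le j\le\ell$, integrate $(w^2)'=2\gamma qH'$ over $[s_{j-1},s_j]$ to get

$$\tfrac34w_j^2\le2\gamma q(s_j)(h_j^3-h_{j-1}^3)\le6\gamma q(s_j)h_j^2(h_j-h_{j-1}).\tag{16}$$

We also have $Q(s)\ge q(s_j)(s-s_j)$ for $s\ge s_j$. Using (16), Young's inequality and (15) in turn, we find for $1\le j\le\ell$ that

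$$\begin{aligned}I(s_{j+1})-I(s_j)&\le\tfrac32\big(\Delta_j^2/q(s_j)\big)^{1/3}\\&\le C(\Delta_jh_j/w_j)^{2/3}(h_j-h_{j-1})^{1/3}\\&\le C\big(2^{-j}h_j+h_{j+1}-h_{j-1}\big).\end{aligned}$$

For $j=0$, (15) and $h_1\ge h_0>0$ give $1+I(s_1)\le1+C\Delta_0^{2/3}\le Ch_1$. None of these constants depends on $j$ or $S$. Since the $h_j$ are nondecreasing, summation gives

$$1+I(S)\le CH(S)^{1/3}\le Cr(S)^{2/3}.\qquad∎$$

**Theorem III.2 (integral test).** For an amplifier $q$, the following are equivalent.

(i) $\int_0^\infty Q(s)^{-1/3}\,ds<\infty$.

(ii) $X$ is bounded in all games satisfying Assumption II.1.

(iii) In all these games, for each solution of (4) there is a solution $z$ of (3) such that $x^i(s)-z(s)\to0$ for every $i$.

If these conditions hold, the averaged action $\hat x(s)=s^{-1}\int_0^sx$ converges to an NE at time $T_p$. Moreover, for each bounded set $D\subset\Omega$,

$$\sum_iG_i(\hat x_i(s))\le\frac Cs,\qquad\sup_{y\in D}\langle F(y),\hat x(s)-y\rangle\le\frac Cs.\tag{17}$$

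*Proof.* Theorem III.1 gives (i)⇔(ii). Solutions of (3) are bounded, so (iii) implies (ii). Now assume (i), and let $R=\sup r<\infty$.

*Step 1: the errors are integrable.* Put $\psi=A+\sum_iG_i$. By (7),

$$\tfrac12(r^2)'+\psi\le\sum_i\big((\beta R+1)a_i-\omega_ia_i^2\big)+\sum_i(\nu+1-\sigma_i)G_i.$$

Hence $\int_0^\infty\psi<\infty$ by (8) and (10).

Choose $x_i^\circ$ with $g_i(x_i^\circ)<0$, and let $\theta_i=G_i/|g_i(x_i^\circ)|$. By convexity, $(x_i+\theta_ix_i^\circ)/(1+\theta_i)\in\Omega_i$. Since $x$ is bounded, it follows that $\|x-P_\Omega x\|\le C\psi$.

*Step 2: comparison with centralized play.* For $s\ge u$, put $z_u(s)=\Phi_{s-u}P_\Omega x(u)$. Write $Nz_u'=-F(z_u)-\xi$ with $\xi\in\mathrm N_\Omega(z_u)$. By Lemma II.1, $z_u$ and $\xi$ are bounded uniformly in $u$.

Let $W=\frac12\|X-\mathbf 1\otimes z_u\|^2$. By (5) and (6),

$$\begin{aligned}W'&\le-\langle F(x),x-z_u\rangle+\langle F(z_u)+\xi,\bar x-z_u\rangle+C\psi\\&\le-\langle F(x)-F(z_u),x-z_u\rangle+\langle\xi,x-z_u\rangle+C\psi\le C\psi.\end{aligned}$$

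The last step uses monotonicity and $\langle\xi,x-z_u\rangle\le\langle\xi,x-P_\Omega x\rangle$. Also, $W(u)\le C\psi(u)^2$. Choose $u_j\to\infty$ with $\psi(u_j)\to0$. Then

$$\delta_j:=\sup_{s\ge u_j}\|X(s)-\mathbf 1\otimes z_{u_j}(s)\|\to0.$$

In particular, $x^i-x\to0$ and $\operatorname{dist}(x,\Omega)\to0$. Nonexpansiveness gives

$$\|x(s+\tau)-\Phi_\tau p\|\le2\delta_j+\|x(s)-p\|\qquad(s\ge u_j,\ \tau\ge0,\ p\in\Omega).\tag{18}$$

*Step 3: a single centralized trajectory.* We use a limit-set argument of the kind developed in [17], [18]. The set $\mathcal K$ of cluster points of $x(s)$ is a nonempty compact subset of $\Omega$, and $\operatorname{dist}(x(s),\mathcal K)\to0$.

Let $p\in\mathcal K$ and $\tau\ge0$. Take times $v_j\to\infty$ with $x(v_j)\to p$. Along a subsequence, $x(v_j-\tau)\to\tilde p\in\mathcal K$, and (18) gives $p=\Phi_\tau\tilde p$. Thus $\mathcal K\subset\Phi_\tau\mathcal K$ for every $\tau$.

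We can therefore choose $p_j\in\mathcal K$ with $x(u_j)-\Phi_{u_j}p_j\to0$. Along a subsequence, $p_j\to p_\infty\in\mathcal K$. By (18),

$$\sup_{s\ge u_j}\|x(s)-\Phi_sp_\infty\|\le2\delta_j+\|x(u_j)-\Phi_{u_j}p_j\|+\|p_j-p_\infty\|\to0.$$

This proves (iii), and Lemma II.1 then gives the convergence of $\hat x$.

*Step 4: rates.* The first bound in (17) follows from Step 1 and Jensen's inequality. For $y\in D$, monotonicity and (6) give

$$\langle F(y),x-y\rangle\le-\tfrac12\big(\|X-\mathbf 1\otimes y\|^2\big)'+C\psi.$$

Integration gives the second bound. ∎

Each player can compute $\hat x_i$ locally. Averaging cannot be dropped: by Theorem III.1(b), no amplifier makes $X$ converge to the equilibrium of $\Lambda_0$ from the data (13).

### D. Strictly Monotone Games

**Theorem III.3.** Let $q$ be an amplifier. Then $X\to\mathbf 1\otimes x^*$ at time $T_p$ in all strictly monotone games satisfying Assumption II.1 if and only if $q(s)\to\infty$. If $q$ is bounded, some $\Lambda_\varepsilon$ with $\varepsilon>0$ has a solution with $\|x(s)\|\ge cs$.

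*Proof.* *Sufficiency.* Fix $\delta>0$. For each unit vector $v$, the function $\theta\mapsto m(x^*+\theta v)/\theta$ is positive and nondecreasing on $(0,\infty)$. By compactness of the unit sphere, there is $c_\delta>0$ such that

$$m(z)\ge2\sqrt Nc_\delta\|z-x^*\|\quad\text{whenever}\quad\|z-x^*\|\ge\frac{\delta}{2\sqrt N}.$$

We claim that $m(x)\ge c_\delta r(1-2\beta_1A/\delta)$ whenever $r\ge\delta$. If $\beta_1A\ge\delta/2$, the right side is nonpositive. Otherwise (5) gives $\|x-x^*\|\ge r/(2\sqrt N)$, so $m(x)\ge c_\delta r$.

Put $b=\beta+2c_\delta\beta_1/\delta$ and $f=\sum_i(\nu-\sigma_i)_+G_i$. The function $f$ is integrable by (8). Let $[u,v]$ be an interval on which $r\ge\delta$, and let $R=\max_{[u,v]}r$. Dividing (7) by $r$ gives, on this interval,

$$r'\le-c_\delta+\frac1R\sum_i(bRa_i-\omega_ia_i^2)+\frac f\delta.$$

By (9), for $s\in[u,v]$,

$$r(s)\le r(u)-c_\delta(s-u)+Cq(u)^{-1/3}R^{1/3}(s-u)^{2/3}+\frac1\delta\int_u^\infty f,$$

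where $C$ does not depend on $u,v,R$. Choose $u_0$ such that $Cq(u_0)^{-1/3}\le\frac12\min\{1,c_\delta\}$ and $\int_{u_0}^\infty f\le\delta^2$. Since $R^{1/3}(s-u)^{2/3}\le R+(s-u)$, for $u\ge u_0$ we obtain

$$r(s)\le r(u)+\delta+\tfrac12R-\tfrac12c_\delta(s-u).$$

It follows that $R\le2(r(u)+\delta)$, and then that

$$r(v)\le2(r(u)+\delta)-\tfrac12c_\delta(v-u).$$

Thus $r$ cannot stay above $\delta$ on all of $[u_0,\infty)$. Every later excursion above $\delta$ starts at $r=\delta$, so it stays at or below $4\delta$. Hence $\limsup r\le4\delta$, and $\delta$ was arbitrary.

*Necessity.* Suppose that $q\le\bar q$. Put $K=2\sqrt{1+\bar q}$ and $\varepsilon=1/(1200K)$. In $\Lambda_\varepsilon$, take $\gamma_i=\omega_i(0)=1$ and $x(0)=y(0)=1$. Let

$$U(s)=1+\int_0^sw|e|^2.$$

Since $(w^2)'=4qU'$, we have $w\le K\sqrt U$.

Suppose that on $[0,S]$,

$$|H-U|\le U/2,\qquad|y|\ge1/2.\tag{19}$$

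Both inequalities are strict at $s=0$. As $|d|\le2\varepsilon\le|y|/4$, Lemma III.3 applies. It gives $U/3\le|y|^2\le3U$ and

$$s\le4+40K\int_0^s\frac{U'}{\sqrt U}\le80K\sqrt{U(s)}.$$

By (12) and the monotonicity of $U$,

$$|H-U|\le2\varepsilon s\sqrt{3U}\le280K\varepsilon U<U/4.$$

Also $|y|\ge1/\sqrt3$. Both inequalities in (19) are therefore strict on $[0,S]$, and by continuity they hold for all $s$. Finally,

$$|x|\ge\frac H{|y|}\ge\frac{|y|}2\ge\sqrt{U/12}\ge cs.\qquad∎$$

### E. Strongly Monotone Games and the Size of the Gains

**Theorem III.4.** Suppose that Assumption II.1 holds and $F$ is $\mu$-strongly monotone. Then $r\to0$ for every amplifier. Suppose in addition that $q\in C^1$ and $q'/q\to\kappa\in[0,\infty)$.

(a) If $\kappa<2\mu/N$, then all $\omega_i$ and $\sigma_i$ are bounded, and $qr^2\to0$.

(b) If $\kappa\ge2\mu/N$ and the game is unconstrained, then

$$\limsup_{s\to\infty}\frac{\log(1+\omega_i(s))}s\le\frac13\Big(\kappa-\frac{2\mu}N\Big).$$

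(c) For all $N\ge2$, $\mu>0$ and $\kappa\ge2\mu/N$, the bound in (b) is attained as a limit by a solution of the game $J_i=\mu x_i^2/2$ on the complete graph.

In particular, for such $q$ the gains are bounded in all strongly monotone games if and only if $\kappa=0$.

*Proof.* Fix $0<\lambda<\mu/N$. In (7), use $m(x)\ge\mu\|x-x^*\|^2$, (5) and Young's inequality. This gives a constant $K$ such that

$$\tfrac12(r^2)'\le-\lambda r^2+\sum_i(K-\omega_i)a_i^2+\sum_i(\nu-\sigma_i)G_i.\tag{20}$$

As in (8), $\int_0^\infty(K-\omega_i)_+a_i^2\le K^2/(2\gamma_iq(0))$. Both sums thus have integrable positive parts, so $r\to0$.

Next consider a rescaled form of the Lyapunov function of [1],

$$\Psi=qr^2+\sum_i\frac{(\omega_i-K)^2}{\gamma_i}+\sum_i(\sigma_i-\nu)^2.$$

By (20),

$$\Psi'\le(q'/q-2\lambda)\,qr^2.\tag{21}$$

(a) Take $\lambda>\kappa/2$. Eventually $\Psi'\le-c\,qr^2$, so $\Psi$ converges and $qr^2$ is integrable. The gains are bounded and monotone, so they converge. Then $qr^2$ converges too, and its limit must be zero.

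(b) Let $\alpha>\kappa-2\mu/N$. For $\lambda$ close to $\mu/N$, (21) gives $\Psi'\le\alpha\Psi$ eventually. Hence $qr^2\le Ce^{\alpha s}$.

Without constraints, $\eta_i=0$ and $F(x^*)=0$, so $\|\mathbf F(X)\|\le lr$. Therefore

$$\tfrac12(\|X^\perp\|^2)'\le lr\|X^\perp\|-\sum_i\omega_ia_i^2.$$

Since $q'/q$ is bounded, (5) yields

$$\Big(q\|X^\perp\|^2+\sum_i\frac{\omega_i^2}{\gamma_i}\Big)'\le Cq\|\rho\|^2+Cqr\|\rho\|.$$

Put $M=1+\sum_i\omega_i$, so that $\int_0^sq\|\rho\|^2\le CM(s)$. Integration and Cauchy–Schwarz give

$$M^2\le CM+CM^{1/2}e^{\alpha s/2}.$$

Thus $M\le Ce^{\alpha s/3}$, which proves (b).

(c) Take scalar actions and unit edge weights. Let $\gamma_i=\omega_i(0)=1$, and let every entry of $X(0)$ equal $1$. The system is a locally Lipschitz ODE and is invariant under relabeling the players. Hence all gains equal some $\omega(s)$, all actions equal some $\xi(s)$, and all estimates equal some $y(s)$. Put $e=y-\xi$. Since $\mathcal L^2=N\mathcal L$,

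$$\begin{aligned}\xi'&=-\mu\xi+N(N-1)\omega e,&\qquad y'&=-N\omega e,\\ e'&=\mu\xi-N^2\omega e,&\omega'&=N(N-1)qe^2.\end{aligned}$$

The quadrant $\xi,e\ge0$ is invariant, so $0\le\xi\le y$. The mean $p=(\xi+(N-1)y)/N$ satisfies $p'=-\mu\xi/N\ge-\mu p/N$. Hence

$$y\ge p\ge\exp(-\mu s/N).$$

The function $E=\xi^2+(N-1)y^2$ lies between $y^2$ and $Ny^2$. Since $\omega\ge1$,

$$\tfrac12E'=-\mu\xi^2-N(N-1)\omega e^2\le-cE.$$

So there is $\tau>0$ with $y(s+\tau)\le y(s)/2$ for all $s$. Consequently,

$$\frac{y(s)}2\le N\int_s^{s+\tau}\omega e\le N\omega(s+\tau)\left(\frac{\tau\,\omega(s+\tau)}{q(s)}\right)^{1/2}.$$

This gives $\omega(s+\tau)^3\ge c\,q(s)\exp(-2\mu s/N)$. Since $s^{-1}\log q(s)\to\kappa$, part (c) follows from this bound and (b). ∎

The amplifier of [1] has $\kappa=1$. Its actions converge, as asserted there. However, whenever $\mu<N/2$, its consensus gains can grow like

$$\exp\Big[\tfrac13\big(1-2\mu/N+o(1)\big)s\Big],$$

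even when the players' costs are decoupled.

## IV. Illustrative Examples

The table evaluates Theorems III.1–III.4 for specific amplifiers under Assumption II.1. Its entries are analytical, and no simulation is used.

| Amplifier | Worst-case order of $r$ in monotone games | Convergence in all strictly monotone games | Bounded gains in all strongly monotone games |
|---|---|---|---|
| constant, as in [3], [4] | $s$ | no | yes |
| $(1+s)^p$, $0<p<2$ | $s^{1-p/2}$ | yes | yes |
| $(1+s)^2$ | $(\log s)^{3/2}$ | yes | yes |
| $(1+s)^p$, $p>2$ | bounded | yes | yes |
| $e^s$, as in [1] | bounded | yes | no |

On a finer scale, $q=(1+s)^2\log^p(2+s)$ passes the integral test exactly when $p>3$. The time-varying gain $k$, which every player already has, provides a convenient amplifier.

**Corollary IV.1.** Suppose that Assumption II.1 holds, and run (4) with $q=k(t)^2$. Then $X$ is bounded on $[0,T_p)$ and $\hat x$ converges to an NE at $T_p$, with the bounds in (17) of order $T_p-t$. If $F$ is strictly monotone, all actions and estimates converge to the NE at $T_p$. If $F$ is strongly monotone, all adaptive gains are bounded. If the game is strongly monotone and unconstrained, then also $\dot X\to0$ as $t\to T_p^-$.

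*Proof.* By (1), $q=(1+(\pi s/(2T_p))^2)^2$. Thus $Q$ has order $s^5$ at infinity, $q\to\infty$ and $q'/q\to0$. Apply Theorems III.2–III.4. In the last case, bounded gains give $\|\dot X\|\le Ckr=C\sqrt{qr^2}\to0$. ∎

## V. Conclusion

Under Assumption II.1, the growth of the amplifier determines which games the adaptive algorithm can handle. Covering all strictly monotone games requires exactly $q\to\infty$, and boundedness in all monotone games requires exactly $\int^\infty Q^{-1/3}<\infty$. Exponential amplification meets both conditions but can make the gains blow up in strongly monotone games, which polynomial amplification of degree greater than two avoids. The exact blow-up exponent in the presence of constraints remains open, as does the extension to directed graphs.
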